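# Consistent Decision Committees with Unit Votes Can Be Almost as Large as Their Data: Lower Bounds and Short Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision committee is a vote among conjunctive rules. To keep the rules readable, Nock (2002) restricts their votes to $\{-1,0,+1\}$, and measures simplicity by the number of literals. We study how many literals such a committee needs, in the worst case, to classify $m$ examples over $n$ Boolean variables without error. It is known that $m\log m$ literals suffice with real votes, and copying the data costs $mn$. For $m=n^\lambda$ between $n$ and $2^n$, we prove that the answer with unit votes is $m\,n^{1-\Theta(1/\lambda)}$, up to factors of order $\log^2 n$. Thus, for every $\epsilon>0$, some samples of polynomial size require $m\,n^{1-\epsilon}$ literals. In terms of $m$ alone, we prove a lower bound of $m^{6/5-o(1)}$, against a known upper bound of $O(m^{3/2})$. The results use no complexity assumption. They concern exact consistency, not approximate fitting.

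## 1. Introduction

Margineantu and Dietterich (1997) observed that a voting classifier can occupy more space than its training data. Nock (2002) takes this as a reason to look for small, interpretable votes. His algorithm, WIDC, builds decision committees (Nock & Gascuel, 1995) in which each rule supports a class, opposes it, or abstains. In his experiments, these committees usually have fewer literals than the competing decision trees have nodes. He also proves that finding a consistent committee with the fewest literals is $NP$-Hard.

Much more is now known about the hardness of finding small classifiers (Alekhnovich, Braverman, Feldman, Klivans, & Pitassi, 2008; Koch, Strassle, & Tan, 2024; Cavalar, de Rezende, Gray, & Santhanam, 2026). These results do not say how large the smallest committee may be. Given unlimited time, could an induction algorithm always fit the data with a committee that has unit votes and is much smaller than the data?

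Two lines of work come close to this question. The first proves lower bounds for votes of conjunctions, by the discriminator method (Hajnal, Maass, Pudlák, Szegedy, & Turán, 1993) or by polynomial methods (Beigel, 1994; Krause & Pudlák, 1998). These bounds can be exponential, but they concern functions on the whole cube. A sample of $m$ examples never needs more than $m$ rules, so counting rules cannot give a bound superlinear in $m$. For literals, the best earlier bound that we know in terms of $m$ is $\Omega(m\log m)$, given by parity.

The second line studies *witnesses*, that is, monomials satisfied by one observation of the sample and by no other. Kushilevitz, Linial, Rabinovich, and Saks (1996) prove that any $m$ distinct binary vectors have witnesses of total length $O(m^{3/2})$. They show that this order is attained by the points and lines of a projective plane. Their example gives no superlinear bound for votes, however. Under any labeling, two rules made of negative literals classify all the points, and one rule of two literals corrects each line.

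## 2. Our Contribution

Our main result is a sample on which voting saves almost nothing over copying the data. For every $\epsilon>0$, polynomially many examples can force $m\,n^{1-\epsilon}$ literals. Once $m\ge n^{\log n}$, they can force $\Omega(mn/\log^2 n)$ literals. On the same samples, a decision tree needs fewer than $m$ tests, and a committee with real votes needs at most $m\log m$ literals. No improvement of WIDC that keeps its output class can therefore guarantee consistency at a size close to these.

We then show that the dependence on the number of examples has the right form. Every sample of $n^\lambda$ examples has witnesses of average length $O(n^{1-1/(\lambda+4)}\log^2 n)$, and they can be found in polynomial time. Finally, we give a second lower bound, which shows a polynomial penalty already for about $n^{5/4}$ examples.

Section 3 gives the definitions. Sections 4 and 5 state the results and describe the constructions. All proofs are in the Appendix.

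## 3. Decision Committees

Logarithms are in base 2. A *sample* consists of $m$ distinct observations in $\{0,1\}^n$, each with one class. A *monomial* $t$ is a conjunction of $|t|$ literals, possibly empty. We write $o\Rightarrow t$ when observation $o$ satisfies $t$.

A *decision committee* is a collection of rules $(t_i,\vec v_i)$, together with a default vector. Each $\vec v_i$ has one component per class. An observation receives the class with the largest component in $\sum_{i:\,o\Rightarrow t_i}\vec v_i$, and the default vector breaks ties. The committee is *consistent* if every example receives its own class, without recourse to a random choice. Its *size* is $\sum_i|t_i|$.

In the class $\mathrm{DC}_{\{-1,0,+1\}}$ used by WIDC, all components lie in $\{-1,0,+1\}$ and no monomial is repeated. Our lower bounds hold more generally for *$W$-committees*, whose components are integers in $[-W,W]$ and whose monomials may be repeated.

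Let $U(n,m)$ be the maximum, over two-class samples of $m$ examples on $n$ variables, of the least size of a consistent $\mathrm{DC}_{\{-1,0,+1\}}$. One can always choose a witness for each example and let it vote $+1$ for that example's class. Hence $U(n,m)\le mn$, and the theorem of Kushilevitz et al. gives $U(n,m)=O(m^{3/2})$.

Our point of comparison is the following known fact, essentially due to Blum (1992).

**Proposition 1** *Every sample of $m$ examples has a consistent decision tree with at most $m-1$ tests, and a consistent committee with real votes of size at most $m\log m$.*

**Proof:** See the Appendix. □

## 4. Small Consistent Committees Need Not Exist

For a function $\mu:\{0,1\}^n\to\mathbb R$ and a monomial $t$, put
$$\|\mu\|=\sum_o|\mu(o)|,\qquad \mu(t)=\sum_{o\Rightarrow t}\mu(o).$$
We call $\mu$ a *certificate* if it takes both signs and $|\mu(t)|\le\max(|t|,1)$ for every monomial $t$. The next lemma is the discriminator argument of Hajnal et al. (1993), with each rule charged for its length.

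**Lemma 1** *Let $\mu$ be a certificate. Suppose that a two-class sample contains every $o$ with $\mu(o)\ne0$, labeled by the sign of $\mu(o)$. Then every consistent $W$-committee has size at least $\|\mu\|/(8W)$.*

**Proof:** See the Appendix. □

### 4.1 The Size is Compared to the Whole Data Table

**Theorem 1** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $n\le m\le2^n$ and $\lambda=\log m/\log n$. There is a two-class sample of $m$ examples over $n$ variables on which, for every $W\ge1$, every consistent $W$-committee has size at least*
$$\frac{c\,m\,n^{1-102/\lambda}}{W\log^2 n}.$$

**Proof:** See the Appendix. □

We need a certificate with large values on most of its support. Each large value will be cancelled by many small values of the opposite sign, placed so that one literal removes only a few of them. The observations carrying the small values must be shared, or they would outnumber the others. As in the projective plane, sharing creates a weakness: a monomial made of negative literals can pick up many large values at once. The following function removes that weakness. Its definition uses the standard idea of smoothing by noise (O'Donnell, 2014).

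**Lemma 2** *Let $r\ge1$ be an integer and $d=16r$. For $z\in\{0,1\}^d$ of Hamming weight $|z|$, put*
$$\nu(z)=(-1)^{|z|}\Pr[\mathrm{Bin}(|z|,1/4)\ge r].$$
*Then $\nu$ vanishes at the zero vector, and:*

1. *$|\nu(t)|\le1$ for every monomial $t$;*
2. *$|\nu(t)|\le2^{-r}$ if $t$ has no positive literal;*
3. *$\|\nu\|\ge(1-e^{-r/4})\,2^d$.*

**Proof:** See the Appendix. □

Fix integers $2\le k\le u$, and set
$$q=2^u,\qquad s=2^{\lceil 2u/k\rceil},\qquad r=2u,\qquad d=32u,\qquad M=(q2^d)^k=q^{33k}.$$
Let $\mathbb F$ be the field with $q$ elements, and let $S$ be an additive subgroup with $s$ elements. For $a\ne0$, write $\mathbb F/aS$ for the set of cosets of $aS$.

There are $kqd$ variables $x_{i,b,j}$. We call $i\in\{1,\dots,k\}$ the *layer*, $b\in\mathbb F$ the *block*, and $j\in\{1,\dots,d\}$ the *position*. Take nonempty sets $A_1,\dots,A_k\subseteq\mathbb F$ and nonzero words $z_1,\dots,z_k\in\{0,1\}^d$. They define the observation $o(A,z)$ given by
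$$x_{i,b,j}=\begin{cases}z_{i,j}&\text{if }b\in A_i,\\0&\text{otherwise.}\end{cases}$$
In layer $i$, the word $z_i$ is copied into every block of $A_i$. The observation determines both $A$ and $z$.

Let $\mathcal P$ be the set of singletons of $\mathbb F$, and let $\delta_o$ be the indicator function of $o$. Define
$$\mu_0=\sum_{a\ne0}\ \sum_{z}\Big(\prod_{i=1}^k\nu(z_i)\Big)\Big(\sum_{A\in\mathcal P^k}\delta_{o(A,z)}-\sum_{A\in(\mathbb F/aS)^k}\delta_{o(A,z)}\Big).\tag{1}$$
We call the observations in the first inner sum *centers*, and those in the second *boxes*.

**Lemma 3** *The function $\mu_0$ takes both signs, its support has at most $2M$ elements, and $\|\mu_0\|\ge qM/8$. Moreover, $|\mu_0(t)|\le2s\max(|t|,1)$ for every monomial $t$.*

**Proof:** See the Appendix. □

Thus $\mu_0/(2s)$ is a certificate, and unit votes require $\Omega(q/s)$ literals per example.

Exact consistency matters here. Boxes form at most a fraction $1/q$ of the support of $\mu_0$. Each center is distinguished from all other centers by the $kd\le\log M$ variables of its nonzero blocks. On this support, a $\mathrm{DC}_{\{-1,0,+1\}}$ of size $M\log M$ therefore has error rate at most $1/q$. Removing the remaining errors raises the size to $\Omega(Mq/s)$.

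### 4.2 The Size is Compared to the Number of Examples

Theorem 1 is informative only when $\lambda$ is large. For smaller samples we use a single layer, and replace $\nu$ by the Möbius function of a lattice of subspaces. Its largest value is nearly the square of the number of subspaces, a known feature of these lattices (see Stanley, 2012, Chapter 3).

**Theorem 2** *For every sufficiently large $m$, there is a two-class sample of $m$ examples over $m^{4/5+o(1)}$ variables on which every consistent $W$-committee has size at least $m^{6/5-o(1)}/W$.*

**Proof:** See the Appendix. □

## 5. Polynomial Samples Can Always Be Compressed

The loss of order $1/\lambda$ in the exponent of Theorem 1 is unavoidable.

**Theorem 3** *Let $2\le n\le m\le2^n$ and $\lambda=\log m/\log n$. Any $m$ distinct observations in $\{0,1\}^n$ have witnesses of total length at most*
$$7\,m\,n^{1-1/(\lambda+4)}\log^2n,$$
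*which can be found in time polynomial in $m$ and $n$. The same bound therefore holds for the size of a consistent $\mathrm{DC}_{\{-1,0,+1\}}$, with any number of classes.*

**Proof:** See the Appendix. □

The algorithm first builds monomials that identify the observations only partially, an idea also used by Wigderson and Yehudayoff (2016). It chooses them so that each observation satisfies few of them, and then removes the remaining ambiguities one literal at a time. The counting uses small fingerprints, in the spirit of Kleitman and Winston (1982).

Theorems 1 and 3 immediately give the threshold at which copying the data becomes nearly optimal in the worst case.

**Corollary 1** *Let $n\le m(n)\le2^n$. As $n\to\infty$, we have $U(n,m)=m\,n^{1-o(1)}$ if and only if $\log m/\log n\to\infty$.*

## 6. Conclusion

Restricting votes to $\{-1,0,+1\}$ makes each rule easier to read, but it can make a consistent committee nearly as long as the data table. On samples of polynomial size, the worst-case cost per example rises from $O(\log n)$ literals to as much as $n^{1-\epsilon}$.

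Three questions remain open. We have not determined the constant multiplying $1/\lambda$ in the exponent. In terms of $m$ alone, we only place the worst-case exponent between $6/5$ and $3/2$. Finally, we do not know whether a polynomial penalty remains when a constant error rate is allowed.

# Appendix A

## Proof of Proposition 1

Splitting on nonconstant variables until all observations are separated gives a tree with $m$ leaves, hence $m-1$ tests.

For the committee, repeatedly split on a nonconstant variable and keep the smaller side. This isolates some observation with at most $\log m$ literals. Remove that observation, and repeat on those that remain. Let the monomial of the $i$-th removed example vote $2^{m-i}$ for its class and $0$ for the others. This example satisfies no earlier monomial, and its own vote exceeds the sum of all later votes.

## Proof of Lemma 1

Take a consistent $W$-committee of size $L$. Let $F(o)$ be the vote for "+" minus the vote for "−". Increase it by $1/2$ if the default favors "+", and decrease it by $1/2$ otherwise. Since the votes are integers, consistency gives $\mu(o)F(o)\ge|\mu(o)|/2$ for every $o$.

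Write
$$F(o)=c_0+\sum_{i:\,o\Rightarrow t_i}c_i,$$
where the $t_i$ are the nonempty monomials of the committee. There are at most $L$ of them, and $|c_i|\le2W$ for each. Since $F$ takes both signs, $|c_0|\le\sum_{i\ge1}|c_i|\le2WL$. The certificate condition for the empty monomial gives $|\sum_o\mu(o)|\le1$. Therefore
$$\frac{\|\mu\|}2\le\sum_o\mu(o)F(o)\le|c_0|+\sum_{i\ge1}|c_i|\,|t_i|\le4WL.$$

## Proof of Lemma 2

Let $\rho\in\{0,1\}^d$ have independent coordinates, each equal to 1 with probability $1/4$. Then
$$\nu(t)=\mathbb E_\rho\sum_{z\Rightarrow t}(-1)^{|z|}\,\mathbf 1\big[|z\wedge\rho|\ge r\big].$$
This is zero if $t$ is contradictory. Otherwise, suppose that $t$ leaves $f$ coordinates free. If $\rho_j=0$ for some free coordinate $j$, flipping $z_j$ cancels the terms of the sum in pairs. So the sum can be nonzero only on an event of probability $4^{-f}$, and it has $2^f$ terms. Hence
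$$|\nu(t)|\le2^{-f},\tag{2}$$
which proves item 1.

Suppose that $t$ has no positive literal. If $f<r$, every $z$ satisfying $t$ has $|z|<r$, so $\nu(z)=0$. If $f\ge r$, we apply (2). This proves item 2.

Finally, $\|\nu\|/2^d=\Pr[\mathrm{Bin}(d,1/8)\ge r]$. This binomial variable has mean $2r$. By the Chernoff bound, it is below half its mean with probability at most $e^{-2r/8}$. This proves item 3.

## Proof of Lemma 3

**Support and norm.** Since $s>1$, no center is a box. Let $g\le2^d$ be the size of the support of $\nu$. The support of $\mu_0$ contains $(qg)^k\le M$ centers. Since $s^k\ge q^2$, the number of boxes it contains is at most
$$(q-1)(q/s)^kg^k\le(qg)^k/q.$$
A center and a box of the support with the same $z$ have opposite signs. Counting only the centers, and using Lemma 2 with $k\le u$, we get
$$\|\mu_0\|\ge(q-1)q^k\|\nu\|^k\ge(q-1)M(1-ue^{-u/2})\ge qM/8.$$
The last step uses $ue^{-u/2}\le2/e<3/4$.

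**Factorization.** Write $t=t_1\wedge\dots\wedge t_k$, where $t_i$ contains the literals of layer $i$. For a nonempty $B\subseteq\mathbb F$, let $h_i(B)$ be the sum of $\nu(w)$ over the words $w\in\{0,1\}^d$ such that $t_i$ holds when the blocks of $B$ contain $w$ and all other blocks are zero.

If $t_i$ has a positive literal in a block outside $B$, then $h_i(B)=0$. Otherwise $h_i(B)=\nu(t')$, where $t'$ is obtained by keeping the literals of $t_i$ whose blocks are in $B$ and forgetting their block indices. By Lemma 2, we always have $|h_i(B)|\le1$, and we have $|h_i(B)|\le q^{-2}$ if $t_i$ has no positive literal.

Put
$$\alpha_i=\sum_{b\in\mathbb F}h_i(\{b\}),\qquad\beta_i(a)=\sum_{B\in\mathbb F/aS}h_i(B).$$
Equation (1) gives
$$\mu_0(t)=\sum_{a\ne0}\Big(\prod_{i=1}^k\alpha_i-\prod_{i=1}^k\beta_i(a)\Big).\tag{3}$$
There are two kinds of layers.

- If $t_i$ has no positive literal, then $|\alpha_i|$ and $|\beta_i(a)|$ are at most $q\cdot q^{-2}=1/q$.
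- If $t_i$ has a positive literal, fix one and let $b_i$ be its block. Only sets containing $b_i$ contribute, so $\alpha_i=h_i(\{b_i\})$ and $\beta_i(a)=h_i(b_i+aS)$. Both have absolute value at most 1. They are equal whenever $b_i+aS$ contains no other block mentioned by $t_i$, because the variables of $t_i$ then take the same values in both cases.

**The bound on monomials.** If some layer is of the first kind, every summand of (3) has absolute value at most $2/q$. Hence $|\mu_0(t)|\le2$.

Otherwise all layers are of the second kind. A block $b\ne b_i$ belongs to $b_i+aS$ exactly when $a=(b-b_i)/\sigma$ for some nonzero $\sigma\in S$. This happens for $s-1$ values of $a$. The monomial mentions at most $|t|$ pairs of a layer and a block. So at most $(s-1)|t|$ summands of (3) are nonzero, and each has absolute value at most 2. Hence $|\mu_0(t)|\le2s|t|$.

## Proof of Theorem 1

Let $\chi_D(w)=(-1)^{|w|}$ on $\{0,1\}^D$. For every monomial $t$ we have $|\chi_D(t)|\le1$, and $\chi_D(t)=0$ unless $t$ mentions all $D$ variables. Three facts follow.

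- For $D\ge1$, the function $D\chi_D$ is a certificate.
- If $\mu$ is a certificate, so is $(o,w)\mapsto\mu(o)\chi_D(w)$, because its sum over a monomial factors. Its norm and the size of its support are $2^D$ times those of $\mu$.
- A certificate remains one when we add variables that are zero throughout its support.

Lemma 1 allows arbitrary further examples in the sample. It is therefore enough to find a certificate of large norm with at most $n$ variables and at most $m$ observations in its support.

**Case 1: $\lambda<68$ or $m>2^{n/2}$.** Use $D\chi_D$ with $D=\lfloor\log m\rfloor$. Lemma 1 gives size at least $mD/(16W)$. If $\lambda<68$, this suffices because $n^{1-102/\lambda}\le1$. If $m>2^{n/2}$, it suffices because $D\ge n/2-1$.

**Case 2: $\lambda\ge68$ and $m\le2^{n/2}$.** Let $u$ be the largest integer with $32u^22^u\le n/2$. For large $n$ we have $u\ge2$, and maximality gives
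$$q=2^u\ge\frac n{128\log^2n}.$$
Take $k=\min(u,\lfloor\lambda/34\rfloor)$, so that $2\le k\le u$. If $k=u$, then $s=4$. Otherwise $k\ge\lambda/51$ and $s\le2q^{2/k}$. In both cases,
$$s\le4n^{102/\lambda}.$$

The function $\mu_0$ uses $32kuq\le n/2$ variables, and $2M=2q^{33k}\le n^{34k}\le m$. Put $D=\lfloor\log(m/(2M))\rfloor$. Then $0\le D\le n/2$ and $m/4\le2^DM\le m/2$.

By Lemma 3, the product of $\mu_0/(2s)$ with $\chi_D$ is a certificate. It has at most $n$ variables and at most $m$ observations in its support. Its norm is at least
$$\frac{2^DqM}{16s}\ge\frac{qm}{64s}.$$
By Lemma 1, every consistent $W$-committee has size at least
$$\frac{qm}{512\,sW}\ge\frac{2^{-18}\,m\,n^{1-102/\lambda}}{W\log^2n}.$$

## Proof of Theorem 2

Let $p\ge2$ be an integer and $Q=2^{p(p-1)/2}$. For a subspace $H$ of $\mathbb F_2^p$, put
$$\omega(H)=(-1)^{\dim H}\,2^{\binom{\dim H}2}.$$
This is the Möbius function of the lattice of subspaces (Stanley, 2012, Section 3.10). That is, for every subspace $K$,
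$$\sum_{H\subseteq K}\omega(H)=\begin{cases}1&\text{if }K=\{0\},\\0&\text{otherwise.}\end{cases}\tag{4}$$
There are between $2^{i(p-i)}$ and $4\cdot2^{i(p-i)}$ subspaces of dimension $i$. Their total number is therefore $g=Q^{1/2+o(1)}$.

**The words.** Encode $H$ by a word $z(H)$ with one position for each linear form on $\mathbb F_2^p$. This position holds 1 exactly when the form does not vanish identically on $H$. Add one position that always holds 1. The resulting words are distinct and nonzero. In this proof, define
$$\nu(z(H))=\frac{\omega(H)}{\sum_{H'}|\omega(H')|},$$
and let $\nu$ be zero on all other words. Then $\|\nu\|=1$. The denominator is at least $|\omega(\mathbb F_2^p)|=Q$.

Consider a monomial $t$ on these positions with no positive literal. If it mentions the added position, no word $z(H)$ satisfies it. Otherwise it selects exactly the subspaces of the common kernel of the forms it mentions. By (4), $|\nu(t)|\le1/Q$, and $\nu(t)=0$ if $t$ is empty.

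**The certificate.** Use one layer, whose blocks are the $Q^2$ points of the affine plane over the field with $Q$ elements. This plane has $Q^2+Q$ lines. Each point lies on $Q+1$ lines, and two distinct points lie on exactly one common line. Define
$$\mu_1=\sum_{H}\nu(z(H))\Big((Q+1)\sum_{\text{points }b}\delta_{o(\{b\},z(H))}-\sum_{\text{lines }B}\delta_{o(B,z(H))}\Big).$$
This function takes both signs, its support has at most $3Q^2g$ elements, and $\|\mu_1\|\ge Q^3$.

For a monomial $t$, define $h(B)$ as in the proof of Lemma 3. Then $|h(B)|\le\|\nu\|=1$, and
$$\mu_1(t)=(Q+1)\sum_bh(\{b\})-\sum_{\text{lines }B}h(B).$$

- Suppose that $t$ has a positive literal in block $b$. Then $\mu_1(t)$ is the sum of $h(\{b\})-h(B)$ over the lines $B$ through $b$. A term vanishes unless its line contains another block mentioned by $t$. There are at most $|t|$ such lines, so $|\mu_1(t)|\le2|t|$.
- Suppose that $t$ has no positive literal. Then $|h(B)|\le1/Q$ for every nonempty set $B$, and $h(B)=0$ unless $B$ contains a mentioned block. At most $|t|$ points and $(Q+1)|t|$ lines contribute. Hence $|\mu_1(t)|\le2(Q+1)|t|/Q\le3|t|$.

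So $\mu_1/3$ is a certificate, and Lemma 1 gives size at least $Q^3/(24W)$.

Given $m$, choose the largest $p$ with $3Q^2g\le m$. Consecutive values of $Q$ differ by a factor $2^p=Q^{o(1)}$, so $Q=m^{2/5+o(1)}$. The number of variables is $Q^2(2^p+1)=m^{4/5+o(1)}$, which leaves room to complete the sample to exactly $m$ examples. This proves the theorem.

## Proof of Theorem 3

If $\lambda>\log n$, then $n^{1/(\lambda+4)}\le2$, and the trivial bound $mn$ suffices. Assume from now on that $\lambda\le\log n$, so that $\ln m\le\log^2n$. In this proof, put
$$j=\lceil\lambda\rceil+2,\qquad s=\lfloor n^{1/(j+1)}\rfloor,\qquad\theta=m^{-1/j}.$$

**Step 1: separating distant observations.** Consider the pairs of observations at Hamming distance at least $s$. In any collection of such pairs, some variable separates a fraction at least $s/n$. There are fewer than $m^2$ pairs, so greedy selection gives a set $R$ of at most $\lceil(2n/s)\ln m\rceil$ variables that separates them all.

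Partition the observations into cells according to their values on $R$. Fix a reference observation in each cell. Identify each member of the cell with the set of variables on which it differs from the reference. These sets have at most $s-1$ elements.

**Step 2: partial identification.** Fix a cell $Y$. For a set $K$ of variables, let $Y_K=\{y\in Y:K\subseteq y\}$. When $Y_K$ is nonempty, let $P(K)$ be the set of variables that belong to more than $\theta|Y_K|$ members of $Y_K$. Counting incidences gives $|P(K)|\le s/\theta$.

For $x\in Y$, start with $K=\emptyset$. While $x\not\subseteq P(K)$, add to $K$ an element of $x\setminus P(K)$. Each step multiplies $|Y_K|$ by at most $\theta$, and $x$ remains in $Y_K$. Since $\theta^{j+1}m<1$, there are at most $j$ steps. We obtain a set $K_x$ with
$$|K_x|\le j,\qquad K_x\subseteq x\subseteq P(K_x).$$
Let $t_x$ be the monomial that fixes the variables of $R\cup P(K_x)$ to their values in the observation $x$.

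Suppose that an observation $y$ satisfies $t_x$. Then $y$ is in the same cell as $x$, and
$$x=y\cap P(K_x).$$
In particular $K_x\subseteq y$, and the pair $(y,K_x)$ determines $x$. The set $y$ has at most $s-1$ elements, so it has at most $s^j$ subsets of size at most $j$. Therefore each observation satisfies at most $s^j$ of the monomials $t_x$.

**Step 3: completing the witnesses.** For every ordered pair $x\ne y$ with $y\Rightarrow t_x$, add to $t_x$ one literal that is true on $x$ and false on $y$. This adds at most $ms^j$ literals in all, and makes every $t_x$ a witness. The average length of the witnesses is at most
$$\lceil(2n/s)\ln m\rceil+s\,m^{1/j}+s^j.\tag{5}$$

Put $T=n^{1-1/(j+1)}$. We have $n/s\le2T$ and $s^j\le T$. Since $\lambda/j\le1-2/(j+1)$, we also have $s\,m^{1/j}\le T$. As $j+1\le\lambda+4$, the quantity (5) is at most
$$(4\ln m+3)\,T\le7\,n^{1-1/(\lambda+4)}\log^2n.$$
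Each of the three steps runs in polynomial time.
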